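\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks
\def\X{\mathscr X}
\def\HH{\mathscr H_K}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\R{\mathbb R}
\def\fs{f^{\star}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Necessary and Sufficient Conditions for Online Regularized Learning in
Reproducing Kernel Hilbert Space With Non-Stationary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
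\maketitle

\begin{abstract}
We determine when the online regularized least squares algorithm in a
reproducing kernel Hilbert space (RKHS) is consistent for dependent and
non-stationary data. Chen, Li and Zhang obtained consistency from a persistence
of excitation (PE) condition together with slow variation of a random
regularization path. We remove the slow variation hypothesis and replace the PE
condition by an exact one. To every input process we attach an
\textit{excitation defect}, and we prove that it equals the largest asymptotic
mean square error over a class of admissible gains and regularization
parameters. This class is exact as well: among monotone vanishing sequences, it
consists of those which give mean square consistency for all PE data. For gains
$k^{-\tau_1}$ and regularization parameters $k^{-\tau_2}$, admissibility means
$\tau_2<\tau_1$ and $\tau_1+\tau_2\le1$. With bounded $p$-th noise moments,
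almost sure consistency holds for all PE data if and only if, in addition,
$p\tau_1>1$. Without regularization, the algorithm can fail for the Gaussian
kernel with independent, noiseless PE data. Under the PE condition and a source
condition of order $r\le1/2$, we obtain the mean square rate $k^{-r/(r+1)}$,
which is the optimal capacity-independent rate for i.i.d. data.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{ecovering} a function from a stream of noisy samples is a basic
task of statistical learning and system identification. When the function lies
in a reproducing kernel Hilbert space (RKHS), the standard recursive method is
stochastic gradient descent with a vanishing Tikhonov penalty. Its convergence
in the RKHS norm depends on how informative the inputs are and on how the gain
and the penalty are tuned. This paper characterizes both requirements, with no
assumption of independence, stationarity or mixing.

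\subsection{Online learning in RKHS with i.i.d. data}
The i.i.d. theory was developed by Smale and Yao (\cite{SY}), Ying and Pontil
(\cite{YP}), and Dieuleveut and Bach (\cite{DB}), among others. Tarr\`es and Yao
(\cite{TY}) viewed the algorithm as a stochastic approximation of the
regularization path and recovered the RKHS-norm rates of batch learning.
Kassing et al. (\cite{KWD}) analyzed decaying regularization for a fixed convex
objective. The principle that a vanishing pull towards a fixed point produces
strong convergence goes back to Halpern (\cite{Hal}), and Bauschke (\cite{Bau})
extended it to cyclic families of nonexpansive maps.

\subsection{Online learning with non-i.i.d. data}
Smale and Zhou (\cite{SZ}) and Hu and Zhou (\cite{HZ}) treated independent
inputs whose marginal laws converge at a prescribed speed. Roy and
Saminger-Platz (\cite{RS}) treated stationary mixing Markov chains. Oliveira
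(\cite{Oli}) bounded the error of regularized least squares estimators under
predictable designs, and derived a rate under finite-dimensional excitation.

The closest work is that of Chen, Li and Zhang (\cite{CLZ}), whose model and
algorithm we adopt. Their main theorem has three hypotheses on the inputs and
the tuning. First, the conditional covariance operators accumulated over a window
dominate a strictly positive compact operator. This is their \textit{RKHS
persistence of excitation} (PE) condition. Second, the gain $a_k$ and the
regularization parameter $\lambda_k$ decay with exponents $\tau_1$ and $\tau_2$,
where $3\tau_2<\tau_1$ and $\tau_1+\tau_2<1$. Third, the increments of a random
Tikhonov regularization path are $o(a_k\lambda_k)$. The third hypothesis
already excludes inputs that alternate between two points.

\subsection{Parameter estimation under persistence of excitation}
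In finite dimensions, the stability theory of Guo (\cite{Guo90,Guo94}) needs no
slow variation of the regressors. Recent results in that setting include
\cite{JZG} and \cite{SZZ}. These works use a positive lower bound on the
eigenvalues of a conditional covariance matrix, and a compact operator on an
infinite-dimensional space has no such bound. Brivadis et al. (\cite{BCA}) used
an operator lower bound for an adaptive observer, and proved convergence in a
weaker norm weighted by that operator. Zhang et al. (\cite{ZLCL}) obtained norm
convergence without regularization, under a condition which requires the
conditional covariance operators to converge.

\subsection{Main contributions}
We do not follow a regularization path. We estimate the energy of the error
over a window and compare it with a variational formula for the resolvent of
the window's covariance operator. This gives the following results.
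\begin{itemize}
\item For an arbitrary input process, the largest asymptotic mean square error
over all admissible tunings equals an explicit \textit{excitation defect}
(Theorem \ref{thm:data}). Vanishing of the defect is therefore necessary and
sufficient for consistency under all such tunings. It is strictly weaker than
the RKHS PE condition.
\item Under the RKHS PE condition alone, we find all monotone vanishing
tunings that guarantee mean square consistency, and all that guarantee almost
sure consistency (Theorem \ref{thm:gain}). This extends the mean square part of
\cite[Theorem IV.1]{CLZ}, and it extends and corrects the almost sure part.
\item Under a source condition of order $r\le1/2$, we reach the exponent
$r/(r+1)$ of the i.i.d. theory (Corollary \ref{cor:rate}). The bound in
\cite{CLZ} gives exponents below $r/(r+2)$.
\end{itemize}

Sections II and III describe the model and the algorithm. Section IV states the
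main results, and Section V computes the defect for weakly dependent and for
ergodic inputs. Section VI contains examples and counterexamples, and Section
VII concludes. All proofs are in the appendices.

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of
the RKHS, and $\|\cdot\|$ also for the operator norm. Positive operators are
bounded and self-adjoint, $A\succeq A'$ means that $A-A'$ is positive, and $A$
is strictly positive if $\ip{Ag}{g}>0$ for $g\ne0$. The letter $C$ denotes
deterministic constants that do not depend on time and may change from line to
line.

\section{Statistical learning model in RKHS}
Let $K$ be a positive definite kernel on $\X\subseteq\R^d$, with RKHS $\HH$ and
sections $K_x=K(\cdot,x)$. The observations are
\[
y_k=\fs(x_k)+v_k,\qquad k\ge0.
\]
The pairs $(x_k,v_k)$ are adapted to a filtration $\{\F_k\}$, with $\F_{-1}$
trivial. The following two assumptions are those of \cite{CLZ}, and they are in
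force throughout.

\begin{assumption}\label{as:K}
The kernel is uniformly continuous, $\kappa:=\sup_xK(x,x)<\infty$, and
$\fs\in\HH$.
\end{assumption}

\begin{assumption}\label{as:v}
For some constant $\beta$ and all $k$, we have $\E[v_k|\F_{k-1}]=0$,
$\E[v_kK_{x_k}|\F_{k-1}]=0$ and $\E[v_k^2|\F_{k-1}]\le\beta$ a.s.
\end{assumption}

Then $\HH$ is separable and consists of continuous functions. With
$(K_x\otimes K_x)g=g(x)K_x$, put
\[
H_k=K_{x_k}\otimes K_{x_k},\qquad S_{k,h}=\sum_{i=k}^{k+h-1}H_i,\qquad
\Sigma_{k,h}=\E[S_{k,h}|\F_{k-1}].
\]
These are bounded random elements of the separable space of Hilbert--Schmidt
operators. For a finite measure $\rho$ on $\X$, let
$T_\rho=\int K_x\otimes K_x\,\mathrm d\rho$. For $F\subseteq\X$, let $P_F$ be the
orthogonal projection onto $\{g\in\HH:g|_F=0\}$. Since
$\ip{T_\rho g}{g}=\int g^2\,\mathrm d\rho$, the projection onto $\ker T_\rho$ is
$P_{\supp\rho}$.

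\begin{definition}[\cite{CLZ}]
The \textit{RKHS PE condition} holds if, for some $h\ge1$ and some strictly
positive compact random operator $R$ with $\E\|R\|^2<\infty$, we have
$\Sigma_{k,h}\succeq R$ a.s. for all $k$.
\end{definition}

\section{Online learning algorithm in RKHS}
\subsection{Excitation defect of the input data}
For $f\in\HH$, a positive operator $A$ and $\mu>0$, define
\[
D_\mu(A)=\mu\ip{f}{(A+\mu I)^{-1}f},\qquad
Q_\mu(A,g)=2\ip fg-\|g\|^2-\mu^{-1}\ip{Ag}g .
\]
We suppress $f$ in this notation. In statements about the algorithm, $f=\fs$.
The quantity $D_\mu$ is the usual approximation error of Tikhonov
regularization, and it also appears in the bounds of \cite{CLZ}. We record its
standard properties.

\begin{proposition}\label{pr:D}
(i) $D_\mu(A)=\max_gQ_\mu(A,g)\in[0,\|f\|^2]$. It is nonincreasing in $A$, and
$|D_\mu(A)-D_\mu(A')|\le\mu^{-1}\|f\|^2\|A-A'\|$.

(ii) $D_\mu(cA)=D_{\mu/c}(A)$ for $c>0$. As functions of $\mu$, $D_\mu(A)$ is
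nondecreasing and $D_\mu(A)/\mu$ is nonincreasing. As $\mu\downarrow0$,
$D_\mu(A)$ tends to the squared norm of the projection of $f$ onto $\ker A$.

(iii) $\E D_\mu(\Sigma_{k,h})\le\E D_\mu(S_{k,h})$, and
\begin{equation}\label{eq:ridge}
D_\mu(S_{k,h})=\min_{c\in\R^h}\bigg\{\Big\|f-\sum_{i=k}^{k+h-1}c_iK_{x_i}\Big\|^2
+\mu\sum_{i=k}^{k+h-1}c_i^2\bigg\}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{ap:A}.\end{proof}

\begin{definition}
The \textit{excitation defect} of the inputs at $f$, and its random counterpart,
are
\begin{equation}\label{eq:defect}
\Delta(f)=\inf_{h\ge1,\,\mu>0}\limsup_{k\to\infty}\E D_\mu(\Sigma_{k,h}),\qquad
\widehat\Delta(f)=\inf_{h\ge1,\,\mu>0}\limsup_{k\to\infty}D_\mu(\Sigma_{k,h}).
\end{equation}
By monotonicity, $\mu$ may be restricted to the rationals.
\end{definition}

\begin{remark}\label{rm:PE}
The RKHS PE condition gives $D_\mu(\Sigma_{k,h})\le D_\mu(R)\le\|f\|^2$, and
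$D_\mu(R)\to0$ a.s. as $\mu\downarrow0$. Hence it implies $\Delta(f)=0$ and
$\widehat\Delta(f)=0$ a.s. for every $f$. The converse is false (Section
\ref{sec:ex}).
\end{remark}

\subsection{Online regularized learning algorithm in RKHS}
Starting from a deterministic $f_0\in\HH$, the algorithm is
\begin{equation}\label{eq:alg}
f_{k+1}=f_k-a_k\big((f_k(x_k)-y_k)K_{x_k}+\lambda_kf_k\big),\qquad k\ge0 .
\end{equation}
A \textit{schedule} is a pair of deterministic nonincreasing sequences $a_k>0$
and $\lambda_k\ge0$ that tend to zero. We write $\gamma_k=a_k\lambda_k$. A
\textit{power schedule} has the form
\[
a_k=\alpha_1(k+1)^{-\tau_1},\qquad\lambda_k=\alpha_2(k+1)^{-\tau_2},\qquad
\alpha_1,\alpha_2,\tau_1,\tau_2>0 .
\]

\begin{definition}
A schedule is \textit{admissible} if $\sum_k\gamma_k=\infty$ and
\[
\nu_k:=\sum_{i=k}^{\ell(k)}a_i^2\to0,\qquad\text{where }\
\ell(k)=\min\Big\{l\ge k:\sum_{i=k}^l\gamma_i\ge1\Big\}.
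\]
\end{definition}

Thus the noise injected during one forgetting time must vanish.

\begin{proposition}\label{pr:adm}
A schedule with $\sum_k\gamma_k=\infty$ is admissible if $a_k/\lambda_k\to0$ or
if $\sum_ka_k^2<\infty$. A power schedule is admissible if and only if
\begin{equation}\label{eq:tri}
\tau_2<\tau_1\quad\text{and}\quad\tau_1+\tau_2\le1 .
\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{ap:A}.\end{proof}

The almost sure results use the following condition.

\begin{condition}\label{co:as}
One of the following holds.

(a) $\sum_k\gamma_k=\infty$ and $\sum_ka_k^2<\infty$.

(b) The schedule is a power schedule satisfying \eqref{eq:tri}, and
$\sup_k\E|v_k|^p<\infty$ for some $p\ge2$ with $p\tau_1>1$.
\end{condition}

\section{Convergence analysis}
Let $e_k=f_k-\fs$ and $A_k=(1-\gamma_k)I-a_kH_k$. By linearity,
$e_k=b_k+w_k$, where
\begin{align}
b_{k+1}&=A_kb_k-\gamma_k\fs, & b_0&=e_0,\label{eq:b}\\
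w_{k+1}&=A_kw_k+a_kv_kK_{x_k}, & w_0&=0.\label{eq:w}
\end{align}
Both $b_k$ and $w_k$ are $\F_{k-1}$-measurable. Fix $k_0$ such that
$\kappa a_k+\gamma_k\le1/2$ for $k\ge k_0$. For these $k$ we have
$0\preceq A_k\preceq(1-\gamma_k)I$. The noise term can be controlled without
any excitation.

\begin{lemma}\label{le:noise}
For an admissible schedule, $\E\|w_k\|^2\to0$. Under Condition \ref{co:as},
$\|w_k\|\to0$ a.s.
\end{lemma}
\begin{proof}See Appendix \ref{ap:B}.\end{proof}

The next inequality holds along every input sequence. It replaces the tracking
analysis of \cite{TY} and \cite{CLZ}.

\begin{lemma}\label{le:window}
For every schedule, $\sup_k\|b_k\|\le B$ and $\|b_{k+1}-b_k\|\le Ca_k$, with
constants independent of the inputs. For every $h\ge1$ there is a constant $C$
such that, for all $k\ge k_0$ and all $\mu>0$ with $\mu\ge h\lambda_{k+h}$,
\begin{align}
\|b_{k+h}\|^2\le{}&(1-h\gamma_{k+h})\|b_k\|^2
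+h\gamma_{k+h}\big[Q_\mu(S_{k,h},-b_k)+C(1+\mu^{-1})a_k\big]\notag\\
&+C(\gamma_k-\gamma_{k+h}).\label{eq:window}
\end{align}
\end{lemma}
\begin{proof}See Appendix \ref{ap:B}.\end{proof}

Our first theorem identifies what is required of the data.

\begin{theorem}\label{thm:data}
Consider the algorithm \eqref{eq:alg} with an arbitrary input process.

(i) Every admissible schedule satisfies
$\limsup_{k\to\infty}\E\|f_k-\fs\|^2\le\Delta(\fs)$.

(ii) Equality holds for some admissible schedule. In particular,
$\E\|f_k-\fs\|^2\to0$ for all admissible schedules if and only if
$\Delta(\fs)=0$. Moreover, $\Delta$ is unchanged if $\Sigma_{k,h}$ is replaced
by $S_{k,h}$ in \eqref{eq:defect}.

(iii) Under Condition \ref{co:as},
$\limsup_{k\to\infty}\|f_k-\fs\|^2\le\widehat\Delta(\fs)$ a.s.
\end{theorem}
\begin{proof}See Appendix \ref{ap:B}.\end{proof}

\begin{remark}
By (ii) and \eqref{eq:ridge}, the condition $\Delta(\fs)=0$ has a direct
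meaning. For each accuracy there are a window length and a coefficient budget
such that, in mean square, the kernel sections of every late window approximate
$\fs$ to that accuracy within that budget. Different windows need not resemble
each other.
\end{remark}

Our second theorem identifies what is required of the schedule. By a \textit{PE
model} we mean any choice of $\X$, $K$, $\fs$, $f_0$ and data that satisfies
Assumptions \ref{as:K}--\ref{as:v} and the RKHS PE condition.

\begin{theorem}\label{thm:gain}
Fix a schedule in the algorithm \eqref{eq:alg}.

(i) $\E\|f_k-\fs\|^2\to0$ in every PE model if and only if the schedule is
admissible.

(ii) $\|f_k-\fs\|\to0$ a.s. in every PE model if and only if
$\sum_ka_k\lambda_k=\infty$ and $\sum_ka_k^2<\infty$.

(iii) Let $p\ge2$. For a power schedule, $\|f_k-\fs\|\to0$ a.s. in every PE
model with $\sup_k\E|v_k|^p<\infty$ if and only if $\tau_2<\tau_1$,
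$\tau_1+\tau_2\le1$ and $p\tau_1>1$.
\end{theorem}
\begin{proof}See Appendix \ref{ap:B}.\end{proof}

\begin{remark}
Theorem IV.1 of \cite{CLZ} concerns power schedules with $3\tau_2<\tau_1$ and
$\tau_1+\tau_2<1$. Besides the PE condition, it assumes that the path
$f_{\lambda,k}=(\Sigma_{k,1}+\lambda_kI)^{-1}\Sigma_{k,1}\fs$ has increments
$o(a_k\lambda_k)$. Theorem \ref{thm:gain} gives its mean square conclusion
without that assumption, and also its almost sure conclusion when $\tau_1>1/2$.
For $\tau_1\le1/2$, the almost sure assertion of \cite{CLZ} does not hold as
stated. Proposition \ref{pr:counter}(iii) with $p=2$ and $\fs=0$ is a
counterexample, in which the path is identically zero. The Robbins--Siegmund step
in \cite{CLZ} requires $\sum_ka_k^2<\infty$. Part (iii) above gives the moment
condition that restores the conclusion.
\end{remark}

The same inequality yields a rate, and it allows the excitation to fade.

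\begin{corollary}\label{cor:rate}
Take a power schedule satisfying \eqref{eq:tri}, with $\alpha_1\alpha_2>\tau_1$
if $\tau_1+\tau_2=1$. Suppose that $\Sigma_{k,h}\succeq(k+1)^{-s}R$ a.s. for all
$k$, where $h\ge1$, $0\le s<\tau_2$, and $R$ is a positive random operator. Then
\begin{equation}\label{eq:rate}
\E\|f_k-\fs\|^2\le C\Big(\E D_{(k+1)^{s-\tau_2}}(R)+(k+1)^{\tau_2-\tau_1}\Big).
\end{equation}
Suppose further that $s=0$ and $\fs=R^rg$, with $0<r\le1/2$ and
$\E\|g\|^2<\infty$. Then the choice $\tau_1=\frac{2r+1}{2r+2}$,
$\tau_2=\frac1{2r+2}$ gives $\E\|f_k-\fs\|^2=O(k^{-r/(r+1)})$.
\end{corollary}
\begin{proof}See Appendix \ref{ap:B}.\end{proof}

\begin{remark}
Corollary IV.1 of \cite{CLZ} assumes path increments of order $a_k^2$. Under the
above source condition, its bound is
$O(k^{-2r\tau_2}+k^{3\tau_2-\tau_1}\ln^3k)$, whose exponent stays below
$r/(r+2)$. The exponent $r/(r+1)$ is the one obtained in \cite{TY} for i.i.d.
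data. For i.i.d. inputs with law $\rho$ and eigenvalues of $R=T_\rho$ of order
$j^{-b}$, $b>1$, the minimax squared error over $\{R^rg:\|g\|\le1\}$ has order
$k^{-2br/(2br+b+1)}$ (\cite{BM}). Letting $b\downarrow1$ shows that no estimator
has a larger exponent than $r/(r+1)$ for all kernels and input laws.
\end{remark}

\section{Special cases with weakly dependent or ergodic data streams}
Let $\rho_k$ be the law of $x_k$, and put
$\bar\rho_{k,h}=h^{-1}\sum_{i=k}^{k+h-1}\rho_i$. For compact $\X$, let
$\mathcal N$ be the set of weak limits of sequences $\bar\rho_{k_n,h_n}$ with
$k_n\to\infty$ and $h_n\to\infty$. This set is nonempty and weakly compact.

\begin{corollary}\label{cor:mix}
Let $\X$ be compact, and suppose that for all continuous $\phi,\psi$ on $\X$,
\begin{equation}\label{eq:cov}
\lim_{l\to\infty}\sup_i\big|\mathrm{Cov}(\phi(x_i),\psi(x_{i+l}))\big|=0 .
\end{equation}
Then
\[
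\Delta(f)=\max_{\rho\in\mathcal N}\|P_{\supp\rho}f\|^2 .
\]
Hence mean square consistency holds for all $\fs$ and all admissible schedules if
and only if no nonzero function in $\HH$ vanishes on the support of a measure in
$\mathcal N$. If each $x_k$ is independent of $\F_{k-1}$, then
$\widehat\Delta=\Delta$, and the same criterion gives almost sure consistency
under Condition \ref{co:as}.
\end{corollary}
\begin{proof}See Appendix \ref{ap:C}.\end{proof}

\begin{remark}
Condition \eqref{eq:cov} covers deterministic and independent inputs, and
$\alpha$-, $\beta$- or $\phi$-mixing inputs with any mixing rate. Corollary V.1
of \cite{CLZ} treats independent inputs. It assumes a H\"older condition on $K$,
a bound $O(a_k\lambda_k^2)$ on $\rho_{k+1}-\rho_k$, and
$\bar\rho_{k,h}\ge\vartheta$ for a fixed $h$ and a measure $\vartheta$ of full
support. The last assumption alone makes every $\rho\in\mathcal N$ dominate
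$\vartheta$, so the other two can be dropped.
\end{remark}

\begin{corollary}\label{cor:erg}
Let $\{x_k\}$ be stationary and ergodic with marginal law $\rho$, where $\X$
need not be compact. Then $\Delta(f)=\|P_{\supp\rho}f\|^2$. If
$P_{\supp\rho}\fs=0$, then $f_k\to\fs$ in mean square for every admissible
schedule, and almost surely for every power schedule with $\tau_2<\tau_1$ and
$\tau_1+\tau_2=1$.
\end{corollary}
\begin{proof}See Appendix \ref{ap:C}.\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Consistency without slow variation or the PE condition}
Let $\X=\{0,1\}$, $K(x,y)=\mathbf 1_{\{x=y\}}$, $\fs\equiv1$ and $x_k=k\bmod2$.
The PE condition holds with $h=2$ and $R=I$, so Theorem \ref{thm:gain} applies.
Here $f_{\lambda,k}=K_{x_k}/(1+\lambda_k)$, and the norms of its increments tend
to $\sqrt2$.

Next let $\X=[0,1]$, let $\HH$ be infinite-dimensional, and let
$x_k=k\xi\bmod1$ with $\xi$ irrational. Each $\Sigma_{k,h}$ has finite rank, so
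the PE condition fails. The sequence is equidistributed uniformly in the
starting index, so $\mathcal N$ contains only the Lebesgue measure. By Corollary
\ref{cor:mix}, $\Delta$ and $\widehat\Delta$ vanish identically.

\subsection{Inconsistency under the PE condition}
The following examples prove the necessity in Theorem \ref{thm:gain}. In each,
the variables $x_k,v_k$, $k\ge0$, are mutually independent and generate the
filtration. Also, every $\rho_k$ dominates one finite measure $\vartheta$ of full
support. Thus the PE condition holds with $h=1$ and $R=T_\vartheta$.

\begin{proposition}\label{pr:counter}
Let $\X=\R$, $K(x,y)=e^{-(x-y)^2}$ and $f_0=0$. Fix a schedule and $\fs\in\HH$.
There are data streams of the above type with the following properties.

(i) If $\sum_k\gamma_k<\infty$ and $\eps>0$, there is one with $v_k\equiv0$ and
$\|\E e_k\|\ge(1-\eps)\|\fs\|$ for all $k$.

(ii) If $\sum_k\gamma_k=\infty$, there is one with $|v_k|=1$ and
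$\P(\|e_{\ell(k)+1}\|^2\ge c_0\nu_k)\ge c_0$ for all large $k$, where $c_0>0$ is
an absolute constant.

(iii) If $p\ge2$ and $\sum_ka_k^p=\infty$, there is one with i.i.d. inputs,
$\sup_k\E|v_k|^p\le1$ and $\P(\|e_k\|\to0)=0$.
\end{proposition}
\begin{proof}See Appendix \ref{ap:D}.\end{proof}

\begin{remark}
Part (i) includes the non-regularized algorithm. In its proof, the inputs rotate
the error, with almost no loss of norm, into directions that $R$ barely excites.
Rotating a vector by many nearby projections is a known device. It underlies
Zeno dragging in quantum mechanics (\cite{AV}) and the construction of divergent
products of projections (\cite{KP}). Here we carry it out with point evaluations
while maintaining the PE condition.
\end{remark}

\section{Conclusions}
Online regularized learning in RKHS needs no slow variation of the data. The
excitation defect decides which data streams are learned under all admissible
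schedules, and admissibility decides which schedules learn from all persistently
exciting streams. Each necessity statement refers to the whole class named in
it: we have not characterized consistency for one fixed schedule and one fixed
stream. For a particular kernel on a compact set, further schedules may be
consistent.

\appendices
\section{Proofs in Section III}\label{ap:A}
\noindent\textbf{Proof of Proposition \ref{pr:D}:}
(i) The concave quadratic $Q_\mu(A,\cdot)$ is maximal at
$g_A=\mu(A+\mu I)^{-1}f$, with value $\ip f{g_A}=D_\mu(A)$. Also
$\|g_A\|\le\|f\|$. The remaining claims follow from
\[
D_\mu(A)-D_\mu(A')\le Q_\mu(A,g_A)-Q_\mu(A',g_A)=\mu^{-1}\ip{(A'-A)g_A}{g_A}.
\]

(ii) By the spectral theorem, $D_\mu(A)$ is the integral of $\mu/(t+\mu)$ against
the spectral measure of $A$ at $f$. All the claims follow from this formula.

(iii) The bounded element $g=g_{\Sigma_{k,h}}$ is $\F_{k-1}$-measurable, so
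$\E D_\mu(\Sigma_{k,h})=\E Q_\mu(S_{k,h},g)\le\E D_\mu(S_{k,h})$. Next, for any
$g$ and $c$, put $u=f-\sum_ic_iK_{x_i}$. Then
\[
2\ip fg=2\ip ug+2\sum_ic_ig(x_i)
\le\|u\|^2+\|g\|^2+\mu\sum_ic_i^2+\mu^{-1}\sum_ig(x_i)^2 .
\]
Equality holds for $g=g_{S_{k,h}}$ and $c_i=g(x_i)/\mu$, since then $u=g$. This
proves \eqref{eq:ridge}.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:adm}:}
If $\sum_k\gamma_k=\infty$, then all $\lambda_k$ are positive, and
\[
\nu_k=\sum_{i=k}^{\ell(k)}\gamma_i\frac{a_i}{\lambda_i}\le\sum_{i\ge k}a_i^2,
\qquad1\le\sum_{i=k}^{\ell(k)}\gamma_i\le1+\gamma_k .
\]
This gives both sufficient conditions. For a power schedule,
$\sum_k\gamma_k=\infty$ exactly when $\tau_1+\tau_2\le1$. In that case
$a_k/\lambda_k\to0$ if $\tau_2<\tau_1$, and $\nu_k\ge\alpha_1/\alpha_2$
otherwise.\hfill$\blacksquare$

\section{Proofs in Section IV}\label{ap:B}
The scalar lemmas used below are proved in Appendix \ref{ap:E}.

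\medskip
\noindent\textbf{Proof of Lemma \ref{le:noise}:}
Write $w_{k+1}=(1-\gamma_k)w_k+a_k(v_k-w_k(x_k))K_{x_k}$. For $k\ge k_0$,
\begin{align}
\|w_{k+1}\|^2&\le(1-\gamma_k)^2\|w_k\|^2
+2a_k(1-\gamma_k)\big(v_k-w_k(x_k)\big)w_k(x_k)
+2\kappa a_k^2\big(v_k^2+w_k(x_k)^2\big)\notag\\
&\le(1-\gamma_k)\|w_k\|^2+2a_k(1-\gamma_k)\ip{w_k}{v_kK_{x_k}}
+2\kappa a_k^2v_k^2,\label{eq:wpath}
\end{align}
because $\kappa a_k\le1-\gamma_k$. By Assumption \ref{as:v},
\begin{equation}\label{eq:wcond}
\E[\|w_{k+1}\|^2|\F_{k-1}]\le(1-\gamma_k)\|w_k\|^2+2\kappa\beta a_k^2 .
\end{equation}
Put $V_k=\E\|w_k\|^2$, $t_0=k_0$ and $t_{j+1}=\ell(t_j)+1$. Then
$V_{t_{j+1}}\le e^{-1}V_{t_j}+2\kappa\beta\nu_{t_j}$, and
$V_k\le V_{t_j}+2\kappa\beta\nu_{t_j}$ for $t_j\le k\le t_{j+1}$. So $V_k\to0$
for an admissible schedule.

Under Condition \ref{co:as}(a), almost sure convergence follows from
\eqref{eq:wcond} and Lemma \ref{le:RS}(i).

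Under Condition \ref{co:as}(b), choose $\sigma$ with
$\max\{1/p,\tau_2\}<\sigma<\tau_1$, and put
\[
M_k=(k+1)^\sigma,\qquad v_k'=v_k\mathbf 1_{\{|v_k|\le M_k\}},\qquad
\eta_k=(k+1)^{-\min\{\tau_1-\sigma,\,\sigma-\tau_2\}}.
\]
Let $w_k'$ solve \eqref{eq:w} with $v'_k$ in place of $v_k$. Since $p\sigma>1$,
Markov's inequality and the Borel--Cantelli lemma give $v_k'=v_k$ eventually,
a.s. From then on $\|w_k-w_k'\|$ contracts by the factor $1-\gamma_k$ at each
step, so it tends to zero.

The algebraic inequality \eqref{eq:wpath} also holds for $w'$ and $v'$. With
$U_k=\|w_k'\|^2$, it reads $U_{k+1}\le(1-\gamma_k)U_k+\zeta_k$, where
\[
\zeta_k=2a_k(1-\gamma_k)\ip{w_k'}{v_k'K_{x_k}}+2\kappa(a_kv_k')^2 .
\]
We have $a_kM_k\le C\eta_k$ and $a_k/M_k\le C\gamma_k\eta_k$, and hence
$a_k^2\le C\gamma_k\eta_k^2$. Assumption \ref{as:v} gives
\begin{gather*}
\big\|\E[a_kv_k'K_{x_k}|\F_{k-1}]\big\|
=a_k\big\|\E[(v_k-v_k')K_{x_k}|\F_{k-1}]\big\|
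\le\sqrt\kappa\,\beta a_k/M_k\le C\gamma_k\eta_k,\\
\E[|a_kv_k'|^l|\F_{k-1}]\le\beta a_k^2(a_kM_k)^{l-2}\le C_l\gamma_k\eta_k^l,
\qquad l\ge2 .
\end{gather*}
Therefore $\E[\zeta_k^l|\F_{k-1}]\le C_l\gamma_k(\eta_k\sqrt{U_k}+\eta_k^2)^l$
for every integer $l\ge1$. Also $\sum_k\gamma_k\eta_k^{2m}<\infty$ for large $m$.
Lemma \ref{le:RS}(ii) gives $U_k\to0$ a.s.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma \ref{le:window}:}
For $k<k_0$ we have $\|A_k\|\le1+\gamma_k+\kappa a_k$. For $k\ge k_0$ we have
$\|b_{k+1}\|\le(1-\gamma_k)\|b_k\|+\gamma_k\|\fs\|$. This gives the bound $B$.
The identity
\[
b_{i+1}=b_i-a_ib_i(x_i)K_{x_i}-\gamma_i(b_i+\fs)
\]
and $\gamma_i\le\lambda_0a_i$ give $\|b_{i+1}-b_i\|\le Ca_i$. Squaring the
identity and using $2\kappa a_i\le1$, we get for $i\ge k_0$
\begin{align}
\|b_{i+1}\|^2&\le\|b_i\|^2-2a_ib_i(x_i)^2-2\gamma_i\ip{b_i}{b_i+\fs}
+2\kappa a_i^2b_i(x_i)^2+C\gamma_i^2\notag\\
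&\le\|b_i\|^2-a_ib_i(x_i)^2+\gamma_iq_i,\label{eq:one}
\end{align}
where $q_i=-2\ip{b_i}{b_i+\fs}+C\gamma_i$ is bounded.

For $k\le i<k+h$, monotonicity gives $\|b_i-b_k\|\le Ca_k$ and
$0\le\gamma_i-\gamma_{k+h}\le\gamma_k-\gamma_{k+h}$. Hence
\[
\sum_{i=k}^{k+h-1}\gamma_iq_i\le
h\gamma_{k+h}\big[-2\|b_k\|^2-2\ip{b_k}{\fs}+Ca_k\big]+C(\gamma_k-\gamma_{k+h}).
\]
Moreover, $a_i\ge a_{k+h}\ge h\gamma_{k+h}/\mu$ and
$b_i(x_i)^2\ge b_k(x_i)^2-Ca_k$. Hence
\[
\sum_{i=k}^{k+h-1}a_ib_i(x_i)^2\ge
\frac{h\gamma_{k+h}}\mu\big[\ip{S_{k,h}b_k}{b_k}-Ca_k\big].
\]
Sum \eqref{eq:one} over the window and insert these two bounds. Since
\[
Q_\mu(S_{k,h},-b_k)=-2\ip{\fs}{b_k}-\|b_k\|^2-\mu^{-1}\ip{S_{k,h}b_k}{b_k},
\]
the result is \eqref{eq:window}.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:data}:}
Fix $h$ and $\mu$, and put
\[
\Gamma_j=h\gamma_{(j+1)h},\qquad r_j=C(\gamma_{jh}-\gamma_{(j+1)h}),\qquad
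z_j=\ip{(\Sigma_{jh,h}-S_{jh,h})b_{jh}}{b_{jh}} .
\]
For an admissible schedule, monotonicity gives $\sum_j\Gamma_j=\infty$ and
$\sum_jr_j<\infty$. The variable $z_j$ is $\F_{(j+1)h-1}$-measurable, with
$|z_j|\le h\kappa B^2$ and $\E[z_j|\F_{jh-1}]=0$. By Proposition \ref{pr:D}(i),
\[
Q_\mu(S_{jh,h},-b_{jh})=Q_\mu(\Sigma_{jh,h},-b_{jh})+z_j/\mu
\le D_\mu(\Sigma_{jh,h})+z_j/\mu .
\]
So, whenever $jh\ge k_0$ and $\mu\ge h\lambda_{(j+1)h}$, Lemma \ref{le:window}
yields
\begin{equation}\label{eq:block}
\|b_{(j+1)h}\|^2\le(1-\Gamma_j)\|b_{jh}\|^2
+\Gamma_j\Big[D_\mu(\Sigma_{jh,h})+\frac{z_j}\mu+C(1+\mu^{-1})a_{jh}\Big]+r_j .
\end{equation}
Inside a block we have
\begin{equation}\label{eq:inside}
\|b_k\|^2\le\|b_{jh}\|^2+Ca_{jh},\qquad jh\le k<(j+1)h .
\end{equation}

(i) Take expectations in \eqref{eq:block}. Lemma \ref{le:det}(i) and
\eqref{eq:inside} give
$\limsup_k\E\|b_k\|^2\le\limsup_k\E D_\mu(\Sigma_{k,h})$. Now take the infimum
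over $h$ and $\mu$, and use Lemma \ref{le:noise}.

(ii) Let $\widetilde\Delta=\inf_{h,\mu}\limsup_k\E D_\mu(S_{k,h})$. By
Proposition \ref{pr:D}(iii), $\Delta(\fs)\le\widetilde\Delta$. In view of (i),
it suffices to find an admissible schedule with
$\limsup_k\E\|e_k\|^2\ge\widetilde\Delta$.

Let $N_1=0$. Given $N_n$, the definition of $\widetilde\Delta$ provides
$t_n\ge N_n$ such that
\begin{equation}\label{eq:bad}
\E D_{1/n}(S_{t_n,n^4})\ge\widetilde\Delta-1/n .
\end{equation}
Put $N_{n+1}=t_n+n^4$, and set $a_k=n^{-2}$ and $\lambda_k=n^{-1}$ for
$N_n\le k<N_{n+1}$. Stage $n$ contributes at least $n$ to $\sum_k\gamma_k$, and
$a_k/\lambda_k\to0$. So the schedule is admissible, and
$\sup_k\E\|e_k\|^2<\infty$ by (i). Iterating \eqref{eq:alg} over the last $n^4$
steps of stage $n$ gives
\[
f_{N_{n+1}}=(1-n^{-3})^{n^4}f_{t_n}+\sum_{i=t_n}^{N_{n+1}-1}c_iK_{x_i},\qquad
|c_i|\le n^{-2}|v_i-e_i(x_i)| .
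\]
The first term is $O(e^{-n})$ in $L^2$, and $\E\sum_ic_i^2\le C$ uniformly in
$n$. By \eqref{eq:ridge} and \eqref{eq:bad},
\[
\E\Big\|\fs-\sum_ic_iK_{x_i}\Big\|^2\ge\widetilde\Delta-\frac{1+C}n .
\]
Hence $\liminf_n\E\|e_{N_{n+1}}\|^2\ge\widetilde\Delta$.

(iii) Condition \ref{co:as} implies admissibility, and it gives
$\sum_j\Gamma_j^{m+1}<\infty$ for some integer $m\ge1$. Starting from zero at an
index where $\Gamma_j\le1$, define $u_{j+1}=(1-\Gamma_j)u_j+\Gamma_jz_j$. Then
\[
u_{j+1}^2\le(1-\Gamma_j)u_j^2+\zeta_j,\qquad
\zeta_j=2(1-\Gamma_j)\Gamma_ju_jz_j+\Gamma_j^2z_j^2 .
\]
With $\eta_j=\Gamma_j^{1/2}$, we have
$\E[\zeta_j|\F_{jh-1}]\le C\Gamma_j\eta_j^2$ and
$|\zeta_j|\le C\Gamma_j^{1/2}(\eta_j|u_j|+\eta_j^2)$. So Lemma \ref{le:RS}(ii)
gives $u_j\to0$ a.s. The sequence $\|b_{jh}\|^2-u_j/\mu$ satisfies
\eqref{eq:block} without the term $z_j/\mu$. Applying Lemma \ref{le:det}(i)
along each sample path and using \eqref{eq:inside}, we get
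\[
\limsup_k\|b_k\|^2\le\limsup_kD_\mu(\Sigma_{k,h})\quad\text{a.s.}
\]
Take the infimum over $h$ and rational $\mu$, and use Lemma
\ref{le:noise}.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:gain}:}
Sufficiency in all three parts follows from Theorem \ref{thm:data} and Remark
\ref{rm:PE}.

For necessity, suppose first that the schedule is not admissible. If
$\sum_k\gamma_k<\infty$, use Proposition \ref{pr:counter}(i) with $\fs\ne0$ and
$\eps=1/2$. There $e_k=b_k$ is uniformly bounded, so it cannot tend to zero in
probability. If $\sum_k\gamma_k=\infty$ and $\nu_k\not\to0$, use Proposition
\ref{pr:counter}(ii). In both cases we have a PE model with bounded noise in
which convergence in probability fails. So admissibility is necessary in all
three parts. Finally, by Proposition \ref{pr:counter}(iii),
$\sum_ka_k^2<\infty$ is necessary in (ii), and $p\tau_1>1$ is necessary in
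(iii).\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:rate}:}
Let $\varphi_k$ be the expression in parentheses in \eqref{eq:rate}. By
Proposition \ref{pr:D}(ii), $\varphi_k$ is nonincreasing and
$(k+1)^{\tau_1}\varphi_k$ is nondecreasing. Hence
$\varphi_{(j+1)h}\ge(1-\tau_1/j)\varphi_{jh}$ for all $j,h\ge1$.

The constants in \eqref{eq:block} do not depend on $\mu$, so we may take
$\mu=h\lambda_k$ there, with $k=jh$. Proposition \ref{pr:D} gives
\[
D_{h\lambda_k}(\Sigma_{k,h})\le D_{h\alpha_2(k+1)^{s-\tau_2}}(R)
\le\max\{1,h\alpha_2\}\,D_{(k+1)^{s-\tau_2}}(R).
\]
Also $(1+\mu^{-1})a_k\le C\varphi_k$ and
$r_j\le C\Gamma_j/j\le C\Gamma_j\varphi_k$. Therefore, for large $j$,
\[
\E\|b_{(j+1)h}\|^2\le(1-\Gamma_j)\E\|b_{jh}\|^2+C\Gamma_j\varphi_{jh}.
\]
By \eqref{eq:wcond}, we also have
$\E\|w_{k+1}\|^2\le(1-\gamma_k)\E\|w_k\|^2+C\gamma_k\varphi_k$. Both $j\Gamma_j$
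and $k\gamma_k$ tend to $\infty$ if $\tau_1+\tau_2<1$, and to
$\alpha_1\alpha_2>\tau_1$ otherwise. Lemma \ref{le:det}(ii) with $q=\tau_1$,
together with \eqref{eq:inside}, proves \eqref{eq:rate}.

If $\fs=R^rg$, then $D_\mu(R)\le\mu^{2r}\|g\|^2$, because
$\mu t^{2r}/(t+\mu)\le\mu^{2r}$ for $t\ge0$. The stated exponents satisfy
$2r\tau_2=\tau_1-\tau_2=r/(r+1)$.\hfill$\blacksquare$

\section{Proofs in Section V}\label{ap:C}
\noindent\textbf{Proof of Corollary \ref{cor:mix}:}
\textit{Lower bound.} Let $\bar\rho_{k_n,h_n}\to\rho\in\mathcal N$ and
$g=P_{\supp\rho}f$. Then $\int g^2\,\mathrm d\bar\rho_{k_n,h_n}\to0$. Fix $h$ and
$\mu$. The interval $[k_n,k_n+h_n)$ contains $\lfloor h_n/h\rfloor$ disjoint
windows of length $h$. One of them, starting at some $t_n\ge k_n$, satisfies
\[
\E\ip{\Sigma_{t_n,h}g}g\le\frac{h_n}{\lfloor h_n/h\rfloor}
\int g^2\,\mathrm d\bar\rho_{k_n,h_n}\to0 .
\]
By Proposition \ref{pr:D}(i),
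$\limsup_k\E D_\mu(\Sigma_{k,h})\ge2\ip fg-\|g\|^2=\|g\|^2$. Thus
$\Delta(f)\ge\|P_{\supp\rho}f\|^2$.

\textit{Upper bound.} In the Hilbert--Schmidt inner product,
\[
\E\ip{H_i-\E H_i}{H_j-\E H_j}_{\rm HS}
=\E K(x_i,x_j)^2-\iint K^2\,\mathrm d\rho_i\,\mathrm d\rho_j .
\]
By the Stone--Weierstrass theorem, $K^2$ is a uniform limit of finite sums of
products $\phi(x)\psi(y)$ of continuous functions. So, by \eqref{eq:cov}, these
bounded covariances tend to zero uniformly as $|i-j|\to\infty$. Consequently
\[
\eps_h:=\sup_k\E\|h^{-1}S_{k,h}-T_{\bar\rho_{k,h}}\|\to0,\qquad h\to\infty .
\]
Proposition \ref{pr:D} now gives, for all $h$ and $\mu$,
\[
\Delta(f)\le\limsup_k\E D_{h\mu}(S_{k,h})
\le\limsup_kD_\mu(T_{\bar\rho_{k,h}})+\mu^{-1}\|f\|^2\eps_h .
\]
The map $\rho\mapsto T_\rho$ is continuous from the weak topology to the norm
topology, since
$\|T_\rho-T_{\rho'}\|_{\rm HS}^2=\iint K^2\,\mathrm d(\rho-\rho')^{\otimes2}$.
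For each $h$, choose $k\ge h$ at which $D_\mu(T_{\bar\rho_{k,h}})$ is within
$1/h$ of its upper limit. Let $h\to\infty$ along a weakly convergent
subsequence. We obtain $\rho^\mu\in\mathcal N$ with
$\Delta(f)\le D_\mu(T_{\rho^\mu})$.

Choose $\mu_n\downarrow0$ with $\rho^{\mu_n}\to\rho\in\mathcal N$. For fixed
$\mu$ and large $n$, monotonicity gives $\Delta(f)\le D_\mu(T_{\rho^{\mu_n}})$.
Letting $n\to\infty$ and then $\mu\downarrow0$ yields
$\Delta(f)\le\|P_{\supp\rho}f\|^2$. This proves the formula.

If each $x_k$ is independent of $\F_{k-1}$, then $\Sigma_{k,h}$ is
deterministic, so $\widehat\Delta=\Delta$. The consistency statements follow
from Theorem \ref{thm:data}.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:erg}:}
By Theorem \ref{thm:data}(ii), stationarity and Proposition \ref{pr:D}(ii),
\[
\Delta(f)=\inf_{h,\mu}\E D_\mu(S_{0,h})
=\inf_h\E\|P_{\{x_0,\dots,x_{h-1}\}}f\|^2=\E\|P_{\{x_i:\,i\ge0\}}f\|^2 .
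\]
Apply the ergodic theorem to a countable base of open sets. It shows that
$\{x_i:i\ge0\}$ is a.s. a dense subset of $\supp\rho$. Since the elements of
$\HH$ are continuous, the formula for $\Delta$ follows, and with it the mean
square statement.

Now let $\Delta(\fs)=0$, $\tau_2<\tau_1$ and $\tau_1+\tau_2=1$. Then
$\tau_1>1/2$, so $\|w_k\|\to0$ a.s. by Lemma \ref{le:noise}. Fix $h$ and $\mu$.
The sequence $d_j=D_\mu(S_{jh,h})$ is bounded and stationary. By Birkhoff's
theorem its averages converge a.s. to a variable $\bar d$ with
$\E\bar d=\E d_0$. In \eqref{eq:window} with $k=jh$, bound $Q_\mu$ by $d_j$, and
note that $h\gamma_{(j+1)h}=\alpha_1\alpha_2/(j+1+1/h)$. Lemma
\ref{le:det}(iii) and \eqref{eq:inside} give $\limsup_k\|b_k\|^2\le\bar d$ a.s.
Hence $\E\limsup_k\|b_k\|^2\le\inf_{h,\mu}\E D_\mu(S_{0,h})=0$.
\hfill$\blacksquare$

\section{Proofs in Section VI}\label{ap:D}
Here $K$ is the Gaussian kernel on $\R$, so $\kappa=1$. The functions
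$\phi_l(x)=\sqrt{2^l/l!}\,x^le^{-x^2}$, $l\ge0$, form an orthonormal basis of
$\HH$ (\cite[Section 4.4]{SC}). Hence $\HH$ contains every polynomial multiple
of $K_0$, and $y\mapsto K_y=\sum_l\phi_l(y)\phi_l$ is a smooth map into $\HH$.
Every $g\in\HH$ is a uniform limit of combinations of the $\phi_l$, so
$g(y)\to0$ as $y\to\infty$. Fix an enumeration $z_1,z_2,\dots$ of $\mathbb Q$.

\begin{lemma}\label{le:drag}
Let $\|f\|=1$ and $0<\eps<1$. There are nonempty finite sets
$F_1,F_2,\ldots\subset\R$ such that each $z_m$ belongs to all but finitely many
$F_j$, and $\|P_{F_j}\cdots P_{F_1}f\|^2\ge1-\eps$ for all $j$.
\end{lemma}
\begin{proof}
Let $Z_n=\{z_1,\dots,z_n\}$ and $Z_0=\emptyset$. We list the sets in rounds
$n=0,1,\dots$. At the start of round $n$, the projections listed so far have
turned $f$ into a function $g$ that vanishes on $Z_n$, with $\|g\|\le1$.

Put $\pi(y)=\prod_{m\le n}(y-z_m)$. The smooth map $y\mapsto P_{Z_n}K_y$ vanishes
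at the zeros of $\pi$, which are simple. So $\psi(y)=P_{Z_n}K_y/\pi(y)$ extends
smoothly to $\R$. The function $\pi K_0\in\HH$ vanishes on $Z_n$. Therefore
$\ip{\psi(y)}{\pi K_0}=e^{-y^2}$ for $y\notin Z_n$, and by continuity for all
$y$. Thus $u(y)=\psi(y)/\|\psi(y)\|$ is well defined and smooth. If
$y\notin Z_n$ and $g'$ vanishes on $Z_n$, then
\begin{equation}\label{eq:proj}
P_{Z_n\cup\{y\}}g'=g'-\ip{g'}{u(y)}u(y).
\end{equation}

As $y\to\infty$, $K_y\to0$ weakly. Since $I-P_{Z_n}$ has finite rank,
$\|P_{Z_n}K_y\|\to1$, and so $|\ip g{u(y)}|=|g(y)|/\|P_{Z_n}K_y\|\to0$. Choose
$s_0>\max Z_{n+1}$ with $\ip g{u(s_0)}^2\le\eps2^{-n-2}$. Let $L$ be a Lipschitz
constant of $u$ on $[z_{n+1},s_0]$. Choose points $s_0>s_1>\dots>s_N=z_{n+1}$
outside $Z_n$ such that $L^2\sum_l(s_{l-1}-s_l)^2\le\eps2^{-n-2}$. Append the
sets $Z_n\cup\{s_l\}$, $l=0,\dots,N$, to the list.

Let $g_l$ be the function obtained after the projection with index $l$. It is
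orthogonal to $u(s_l)$. By \eqref{eq:proj}, for $l\ge1$,
\[
\|g_{l-1}\|^2-\|g_l\|^2=\ip{g_{l-1}}{u(s_l)-u(s_{l-1})}^2\le L^2(s_{l-1}-s_l)^2 .
\]
So round $n$ lowers the squared norm by at most $\eps2^{-n-1}$, and $g_N$
vanishes on $Z_{n+1}$. Summing over $n$ proves the lemma.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{pr:counter}:}
(i) By linearity we may assume $\|\fs\|=1$. It suffices to prove the bound
$1-5\eps$ for $0<\eps<1$. With independent inputs and no noise, the mean
$\bar e_k=\E e_k$ satisfies $\|\bar e_k\|\le B$ and
\begin{equation}\label{eq:mean}
\bar e_{k+1}=(I-a_kT_{\rho_k})\bar e_k-\gamma_k(\bar e_k+\fs),\qquad
\bar e_0=-\fs .
\end{equation}
Here $B$ is the constant of Lemma \ref{le:window}, which does not depend on the
laws $\rho_k$. Choose $t_1\ge k_0$ with $(B+1)\sum_{k\ge t_1}\gamma_k\le\eps$.
We first treat the case $\sum_ka_k=\infty$.

\textit{Step 1: realizing the projections.} Take the sets $F_j$ of Lemma
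\ref{le:drag} for $f=\fs$. Let $\sigma_j$ be a probability measure with support
$F_j$ such that $\sigma_j(\{z_m\})\ge2^{-m-1}$ whenever $z_m\in F_j$. The
operator $T_{\sigma_j}$ has finite rank and norm at most one, and $P_{F_j}$
projects onto its kernel. Since $\sum_ka_k=\infty$, we can choose
$t_1<t_2<\cdots$ such that, with $I_j=[t_j,t_{j+1})$,
\[
\Big\|\prod_{k\in I_j}(I-a_kT_{\sigma_j})-P_{F_j}\Big\|\le\eps2^{-j}.
\]
Define $\tilde e_{t_1}=-\fs$ and $\tilde e_{k+1}=(I-a_kT_{\sigma_j})\tilde e_k$
for $k\in I_j$. All factors are contractions. So $\|\tilde e_k\|$ is
nonincreasing, and $\|\tilde e_{t_{j+1}}+P_{F_j}\cdots P_{F_1}\fs\|\le\eps$ for
all $j$. Hence $\|\tilde e_k\|\ge1-2\eps$ for all $k\ge t_1$.

\textit{Step 2: adding the excitation.} Put
$\delta_j=\eps2^{-j}/(B\sum_{k\in I_j}a_k)$. Choose
$0<\theta_m\le2^{-m-2}$ such that $\theta_m\le2^{-m}\delta_j$ for each of the
finitely many $j$ with $z_m\notin F_j$. The measure
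$\vartheta=\sum_m\theta_m\boldsymbol\delta_{z_m}$, where $\boldsymbol\delta_z$ is
the unit mass at $z$, has full support. It satisfies
$\vartheta(F_j^c)\le\min\{\delta_j,1/4\}$. For $k\in I_j$, set
\[
\rho_k=\big(1-\vartheta(F_j^c)\big)\sigma_j+\vartheta|_{F_j^c}.
\]
Then $\rho_k\ge\vartheta$. Also $T_{\rho_k}-T_{\sigma_j}$ is a difference of two
positive operators of norm at most $\delta_j$, so its norm is at most
$\delta_j$.

\textit{Step 3: the initial steps.} For $k<t_1$, set
$\rho_k=(1-\vartheta(\R))\boldsymbol\delta_y+\vartheta$. Then
$\|T_{\rho_k}\fs\|\le|\fs(y)|+\vartheta(\R)$, and
\[
\E f_{k+1}=\big((1-\gamma_k)I-a_kT_{\rho_k}\big)\E f_k+a_kT_{\rho_k}\fs,\qquad
\E f_0=0 .
\]
Take $y$ large and multiply all $\theta_m$ by a small common factor, which
preserves the requirements of Step 2. We obtain
$\|\bar e_k+\fs\|=\|\E f_k\|\le\eps$ for $k\le t_1$.

\textit{Step 4: comparison.} For $k\in I_j$, \eqref{eq:mean} gives
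\[
\|\bar e_{k+1}-\tilde e_{k+1}\|\le\|\bar e_k-\tilde e_k\|+Ba_k\delta_j
+(B+1)\gamma_k .
\]
Hence $\|\bar e_k-\tilde e_k\|\le3\eps$ for $k\ge t_1$, and
$\|\bar e_k\|\ge1-5\eps$ for all $k$.

If $\sum_ka_k<\infty$, enlarge $t_1$ so that $B\sum_{k\ge t_1}a_k\le\eps$. Use
the law of Step 3 for all $k$, with any sufficiently small $\vartheta$ of full
support. Then \eqref{eq:mean} gives $\|\bar e_k+\fs\|\le3\eps$ for all $k$.

\smallskip
(ii) Put $s_i=i+\ell(i)$. Since $\ell$ is nondecreasing, $s_j-s_i\ge j-i$ for
$j\ge i$. Let $\rho_i=\frac12N(0,1)+\frac12\boldsymbol\delta_{s_i}$, and let
$v_i=\pm1$ with equal probabilities. Fix $k\ge k_0$ with $a_k\le e^{-3}/2$.
Write $\ell=\ell(k)$ and $\Phi_i=A_\ell\cdots A_{i+1}$, with $\Phi_\ell=I$.

Let $k\le i\le\ell$. Since $A_jg=(1-\gamma_j)g-a_jg(x_j)K_{x_j}$ and
$\|A_j\|\le1$, telescoping gives
\[
\|\Phi_iK_{s_i}\|\ge\prod_{j=i+1}^\ell(1-\gamma_j)-a_k\sum_{j=i+1}^\ell K(x_j,s_i).
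\]
The product is at least $e^{-3}$, because $\gamma_j\le1/2$ and
$\sum_{j=k}^\ell\gamma_j\le3/2$. As $\ell\le\ell(i)\le s_i$,
\[
\sum_{j=i+1}^\ell\E K(x_j,s_i)\le\frac{s_ie^{-s_i^2/3}}{2\sqrt3}
+\frac12\sum_{l\ge1}e^{-l^2}\le1 .
\]
Thus $\E\|\Phi_iK_{s_i}\|\ge e^{-3}/2$. Since $x_i$ is independent of $\Phi_i$
and equals $s_i$ with probability $1/2$, we get $\E\|\Phi_iK_{x_i}\|^2\ge2c$,
where $c=e^{-6}/16$. The variable $Y=\sum_{i=k}^\ell a_i^2\|\Phi_iK_{x_i}\|^2$
therefore satisfies $0\le Y\le\nu_k$ and $\E Y\ge2c\nu_k$. It follows that
$\P(Y\ge c\nu_k)\ge c$.

Now condition on all the inputs. Then
$e_{\ell+1}=b_{\ell+1}+\sum_{i=0}^\ell v_ia_i\Phi_iK_{x_i}$ is a fixed vector
plus a sum with independent signs. Its second moment $V$ is at least $Y$.
Expanding the square of $\|e_{\ell+1}\|^2$ shows that its fourth moment is at
most $3V^2$. By the Paley--Zygmund inequality, $\|e_{\ell+1}\|^2\ge V/2$ with
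conditional probability at least $1/12$. So (ii) holds with $c_0=c/12$.

\smallskip
(iii) Let the inputs be standard normal. Put $v_k=0$ for $k<k_0$. For
$k\ge k_0$, let $v_k=\pm1/a_k$ with probability $a_k^p/2$ each, and $v_k=0$
otherwise. Then $\E|v_k|^p\le1$ and $\E v_k^2\le1$. By the second Borel--Cantelli
lemma, $a_k|v_k|=1$ infinitely often, a.s. But on the event $\|e_k\|\to0$ we
would have $a_k|v_k|=\|e_{k+1}-A_ke_k+\gamma_k\fs\|\to0$. So this event is
null.\hfill$\blacksquare$

\section{Some lemmas on scalar recursions}\label{ap:E}
The following lemmas are variants of standard tools of stochastic approximation.
In both, $\Gamma_j\in[0,1]$ is deterministic with $\sum_j\Gamma_j=\infty$, and
the hypotheses are needed only for large $j$.

\begin{lemma}\label{le:det}
Let real sequences satisfy $W_{j+1}\le(1-\Gamma_j)W_j+\Gamma_jd_j+r_j$, where
$d_j$ is bounded, $r_j\ge0$ and $\sum_jr_j<\infty$.

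(i) $\limsup_jW_j\le\limsup_jd_j$.

(ii) If $r_j=0$, $d_j>0$, $d_{j+1}\ge(1-q/j)d_j$ and $\liminf_jj\Gamma_j>q>0$,
then $W_j\le Cd_j$.

(iii) If $\Gamma_j=c/(j+c')$ and $j^{-1}\sum_{i<j}d_i\to\bar d$, then
$\limsup_jW_j\le\bar d$.
\end{lemma}
\begin{proof}
(i) If $d_j\le d$ for $j\ge J$, then
$W_j-d\le|W_J-d|\prod_{i=J}^{j-1}(1-\Gamma_i)+\sum_{i\ge J}r_i$. Let $j\to\infty$
and then $J\to\infty$.

(ii) Choose $\theta<1$ and $J$ with $q/j\le\theta\Gamma_j$ for $j\ge J$. Take
$C\ge1/(1-\theta)$ with $W_J\le Cd_J$. If $W_j\le Cd_j$ for some $j\ge J$, then
$W_{j+1}\le C(1-\theta\Gamma_j)d_j\le Cd_{j+1}$.

(iii) Put $Z_j=\sum_{i<j}(d_i-\bar d)=o(j)$ and $W_j'=W_j-\Gamma_jZ_j$. Then
\[
W'_{j+1}\le(1-\Gamma_j)W_j'+\Gamma_j\bar d-\Gamma_j^2Z_j
+(\Gamma_j-\Gamma_{j+1})Z_{j+1}+r_j .
\]
The two terms containing $Z$ are $o(\Gamma_j)$, and $W_j-W_j'\to0$. Apply (i).
\end{proof}

\begin{lemma}\label{le:RS}
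Let $U_j\ge0$ be integrable and adapted to a filtration $\{\mathcal G_j\}$. Then
$U_j\to0$ a.s. in each of the following cases.

(i) $\E[U_{j+1}|\mathcal G_j]\le(1-\Gamma_j)U_j+r_j$, where $r_j\ge0$ is
deterministic and summable.

(ii) $U_{j+1}\le(1-\Gamma_j)U_j+\zeta_j$, where each $U_j$ and $\zeta_j$ is a
bounded random variable, and
\[
\E[\zeta_j^l|\mathcal G_j]\le C_l\Gamma_j\big(\eta_j\sqrt{U_j}+\eta_j^2\big)^l,
\qquad l=1,2,\dots
\]
Here $\eta_j\ge0$ is deterministic, and $\sum_j\Gamma_j\eta_j^{2m}<\infty$ for
some integer $m\ge1$.
\end{lemma}
\begin{proof}
The Robbins--Siegmund theorem (\cite{RoS}) states the following. If nonnegative
adapted sequences satisfy $\E[U_{j+1}|\mathcal G_j]\le U_j-Y_j+r_j$ with
$\sum_jr_j<\infty$, then $U_j$ converges and $\sum_jY_j<\infty$ a.s. In case (i),
take $Y_j=\Gamma_jU_j$. Since $\sum_j\Gamma_j=\infty$, the limit is zero.

In case (ii), the binomial formula gives
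\[
\E[U_{j+1}^m|\mathcal G_j]\le(1-\Gamma_j)U_j^m
+C\Gamma_j\sum_{l=1}^mU_j^{m-l}\big(\eta_j\sqrt{U_j}+\eta_j^2\big)^l .
\]
The sum is a linear combination of the terms $U_j^{m-i/2}\eta_j^i$ with
$1\le i\le2m$. By Young's inequality, each is at most
$\eps U_j^m+C_\eps\eta_j^{2m}$ for any $\eps>0$. For small $\eps$ we get
$\E[U_{j+1}^m|\mathcal G_j]\le(1-\Gamma_j/2)U_j^m+C\Gamma_j\eta_j^{2m}$. Apply
(i) to $U_j^m$.
\end{proof}

\end{document}
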